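# Sharp Bounds on the Feasibility Shift in Generalized Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The feasible method of Stein and Winterfeld (J. Optim. Theory Appl. 146:419–443, 2010) regularizes the lower level of a semi-infinite program by a logarithmic barrier with weight $\tau^2$. It then tightens the upper level constraints by $s\tau^2$, where $s$ is the number of lower level constraints. We determine how far the factor $s$ can be reduced when the index set is a polytope in $\mathbb R^m$ described by its $s$ facets, and the constraint functions are concave in the index variable with gradients bounded away from zero. Suppose that feasibility is required for all sufficiently small $\tau$, uniformly over such constraint functions. Then, up to constants depending on $m$, the best factor that a polytope with $s$ facets can have is $1$ for $m=2$, $\log s$ for $m=3$, $s^{1/3}$ for $m=4$, and $s^{1/2}$ for every $m\ge5$. The lower bounds hold for every polytope and are matched by examples. If feasibility is required for all $\tau>0$, every polytope needs a factor of at least $\chi_ms$, where $\chi_2=3-2\sqrt2$ and $\chi_m\sim1/(4m)$. The constant $\chi_m$ is best possible in each dimension $m\ge 2$.

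**Keywords** Semi-infinite programming · Interior-point method · Regularization error · Design centering · Polytope

## 1 Introduction

This article is concerned with feasible smoothing methods for problems of the form

$$\text{(GSIP)}\qquad \min f(x)\quad\text{s.t.}\quad x\in M=\{x\in X\mid g_i(x,y)\le0\ \text{ for all } y\in Y(x),\ i\in I\},$$

where $X\subset\mathbb R^n$, $I$ is finite, and $Y(x)\subset\mathbb R^m$ is a polytope.

Such problems arise in design centering, for example when a faceted gem is to be cut from a rough stone [1]. There the dimension $m$ is small and the number of facets is large. We let $Y(x)$ be the image of a fixed polytope $Y$ under an invertible affine map depending on $x$, which covers translation, rotation and scaling of a design. Since the method below is invariant under affine substitutions in $y$, we may then take $Y(x)=Y$. We work under three assumptions.

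**Assumption 1** We have $m\ge2$, and $Y=\{y\in\mathbb R^m\mid z_l(y)\ge0,\ l\in L\}$ is bounded with nonempty interior. The functions $z_l$ are affine, and the $s=|L|$ inequalities define distinct facets $F_l$.

**Assumption 2** The functions $g_i(x,\cdot)$ are concave and differentiable.

**Assumption 3** There is a $\gamma>0$ with $\|\nabla_yg_i(x,y)\|\ge\gamma$ whenever $x\in X$, $y\in Y$ and $g_i(x,y)\le0$.

In design centering, Assumption 3 says that the inequalities describing the container do not degenerate.

Stein and Still [2] replace each lower level problem by a barrier problem with weight $\tau^2$, which gives an outer approximation of $M$. Stein and Winterfeld [3] observe that the classical duality gap estimate [4] bounds the resulting error by $s\tau^2$. Shifting the constraints by this amount gives an inner approximation. The shift is known a priori, but it is conservative for designs with many facets, and one would like to use $\sigma\tau^2$ with a smaller factor $\sigma$.

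There is a natural candidate. For a *fixed* linear lower level objective, the central path tends to the analytic center of the optimal face [5]. It follows that the error divided by $\tau^2$ tends to the number of facets containing this face, which is at most $m$ for a simple polytope. However, the lower level objective changes with $x$, and the convergence is not uniform.

Our main result (Theorem 2.1) shows that this effect is unavoidable, and gives its size. Put

$$\rho_m(s)=\begin{cases}1,&m=2,\\ \log s,&m=3,\\ s^{1/3},&m=4,\\ s^{1/2},&m\ge5.\end{cases}$$

To guarantee feasibility for small $\tau$ in all problems satisfying our assumptions, *every* polytope with $s$ facets needs a factor of order at least $\rho_m(s)$. For suitable polytopes this order suffices. The constants depend only on $m$. We also find the exact best constant per facet when the same factor must work for all $\tau>0$ (Theorem 6.1).

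The closest earlier results belong to the theory of self-concordant barriers. The error is at most $\vartheta\tau^2$ for a barrier with parameter $\vartheta$, and every such barrier for a polytope has $\vartheta\ge m$ [6]. Other barriers than the logarithmic one attain $\vartheta=m$ [7], or do so up to logarithmic factors with adaptive weights [8]. Feasible points of GSIP can also be generated by lower level Wolfe duality [9] or by restricting the right-hand side in a discretization method [10]. These results do not say which shift the logarithmic barrier needs on a given polytope, and we know of no published lower bounds of the above kind. Our bounds concern this barrier with an a-priori shift and do not restrict the other approaches.

The article proceeds as follows. Section 2 expresses the admissible shifts in terms of $Y$ and states the main theorem. Sections 3 and 4 prove the lower bounds, and Sect. 5 gives the matching examples. Section 6 treats shifts that are valid for all $\tau$, and Sect. 7 lists some open questions. Throughout, $c$ and $C$ are positive constants that depend only on $m$ and may change from line to line.

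## 2 Critical Shifts of a Polytope

Let $B(y)=-\sum_l\log z_l(y)$, and let $y^i_\tau(x)$ be the unique maximizer of $g_i(x,\cdot)-\tau^2B$ on $\operatorname{int}Y$. The regularized problem minimizes $f$ over

$$M^\sigma_\tau=\{x\in X\mid g_i(x,y^i_\tau(x))+\sigma\tau^2\le0,\ i\in I\}.$$

The method of [2] corresponds to $\sigma=0$, and that of [3] to $\sigma=s$.

For $y\in Y$ define

$$\Delta(y)=\max_{y'\in Y}\ \sum_{l\in L}\Bigl(1-\frac{z_l(y')}{z_l(y)}\Bigr),\tag{1}$$

with the conventions $0/0=0$ and $a/0=+\infty$ for $a>0$. The sum is upper semicontinuous on $Y\times Y$. Hence the maximum is attained and $\Delta$ is upper semicontinuous. Each term is at most $1$. For $y\in\partial Y$ we have $\Delta(y)\ge1$, and a maximizer $y'$ lies in every facet containing $y$.

For interior $y$ the sum in (1) equals $\nabla B(y)^T(y'-y)$. At $y=y_\tau^i(x)$ we have $\nabla_yg_i(x,y)=\tau^2\nabla B(y)$, so concavity gives

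$$\max_{y\in Y}g_i(x,y)\le g_i(x,y_\tau^i(x))+\tau^2\Delta(y^i_\tau(x)).\tag{2}$$

**Definition 2.1** The *critical shift* and the *global critical shift* of $Y$ are

$$\kappa(Y)=\max_{y\in\partial Y}\Delta(y),\qquad\bar\kappa(Y)=\max_{y\in Y}\Delta(y).$$

Both are affine invariants, and $1\le\kappa(Y)\le\bar\kappa(Y)\le s$. To justify the names we use the following design centering problem, whose container is a half-space. For a given $y'\in Y$, let

$$(\mathrm H)\qquad\min_{\|\nu\|=1,\ x_0\in\mathbb R}\ x_0-\nu^Ty'\quad\text{s.t.}\quad\nu^Ty-x_0\le0\ \text{ for all }y\in Y.$$

It satisfies Assumptions 2 and 3 with $\gamma=1$.

**Proposition 2.1** *Let Assumptions 1–3 hold.*

(i) *If $\sigma>\kappa(Y)$, there is a $\tau_0>0$, depending only on $Y$, $\sigma$ and $\gamma$, such that $M_\tau^\sigma\subset M$ for all $\tau\le\tau_0$.*

(ii) *If $\sigma<\kappa(Y)$, there is a $y'\in Y$ such that, for every sufficiently small $\tau$, all optimal solutions of the regularization of* (H) *are infeasible for* (H).

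(iii) *The inclusion $M^\sigma_\tau\subset M$ holds for all $\tau>0$ and all problems with index set $Y$ if and only if $\sigma\ge\bar\kappa(Y)$.*

*Proof* (i) The set $\{\Delta\ge\sigma\}$ is a compact subset of $\operatorname{int}Y$. Choose $\tau_0$ so that $\tau_0^2\|\nabla B\|<\gamma$ on it. For $\tau\le\tau_0$ and $x\in M_\tau^\sigma$, Assumption 3 gives $\tau^2\|\nabla B(y^i_\tau(x))\|\ge\gamma$. Hence $\Delta(y^i_\tau(x))<\sigma$, and (2) yields $x\in M$.

(ii) Let the pair $(\bar y,y')$ attain $\kappa(Y)$. Fix $y^\circ\in\operatorname{int}Y$ and put $y_\varepsilon=(1-\varepsilon)\bar y+\varepsilon y^\circ$. As $\varepsilon\to0$, we have $\nabla B(y_\varepsilon)^T(y'-y_\varepsilon)\to\kappa(Y)$ and $\|\nabla B(y_\varepsilon)\|\to\infty$. By continuity, every small $\tau$ satisfies $\tau^2\|\nabla B(y_\varepsilon)\|=1$ for some $\varepsilon$ with $\nabla B(y_\varepsilon)^T(y'-y_\varepsilon)>\sigma$.

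For $\nu=\tau^2\nabla B(y_\varepsilon)$ the barrier maximizer is $y_\varepsilon$. Thus $(\nu,\nu^Ty_\varepsilon+\sigma\tau^2)$ belongs to $M_\tau^\sigma$, and its objective value is

$$\tau^2\bigl(\sigma-\nabla B(y_\varepsilon)^T(y'-y_\varepsilon)\bigr)<0.$$

The regularized problem is solvable by compactness of the sphere, so its optimal solutions have negative objective value. All feasible points of (H) have nonnegative objective value.

(iii) Sufficiency follows from (2). For necessity, let $\sigma<\bar\kappa(Y)$ and let $(\bar y,y')$ attain $\bar\kappa(Y)$. The construction in (ii), with a single small $\varepsilon$, gives an infeasible point of $M^\sigma_\tau$ for $\tau^2=1/\|\nabla B(y_\varepsilon)\|$. □

**Theorem 2.1** *Let $m\ge2$ and $s\ge m+1$.*

(i) *Every polytope satisfying Assumption 1 has $\kappa(Y)\ge c\,\rho_m(s)$.*

(ii) *Some polytope satisfying Assumption 1 has $\kappa(Y)\le C\rho_m(s)$.*

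For $m=2$, part (i) follows from $\kappa(Y)\ge1$. The other cases are Theorems 3.1 and 4.1, and part (ii) is proved in Sect. 5. Part (i) includes simple polytopes. Thus for $m\ge3$, no factor that depends only on $m$ and on the largest number of simultaneously active constraints guarantees feasibility.

## 3 Lower Bound in Dimensions Four and Higher

In this section and the next we write $\kappa=\kappa(Y)$. Both lower bounds use $\kappa$ through the following lemma.

**Lemma 3.1** *Let $y,y'$ lie in a common facet, and put*

$$k_l=\frac{z_l(y)-z_l(y')}{z_l(y)+z_l(y')},$$

*with $k_l=0$ if both values vanish. Then $\bigl|\sum_lk_l\bigr|\le\kappa$ and $\sum_lk_l^2\le4\kappa$.*

*Proof* Let $p$ be the midpoint of $y$ and $y'$, so that $z_l(y')=(1-k_l)z_l(p)$. We evaluate the sum in (1) at the pairs $(p,y')$ and $((p+y')/2,\,y')$. Indices with $z_l(p)=0$ contribute $1$ each, and therefore

$$\sum_lk_l\le\kappa,\qquad\sum_l\frac{k_l}{2-k_l}\le\kappa.$$

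Exchanging $y$ and $y'$ replaces $k_l$ by $-k_l$. The claims follow, since $\frac k{2-k}-\frac k{2+k}\ge\frac{k^2}2$ for $|k|\le1$. □

By John's theorem [11], we may assume that $Y$ contains the unit ball and lies in the ball of radius $m$ about the origin. After scaling the inequalities,

$$z_l(y)=1-a_l^Ty,\qquad 1/m\le\|a_l\|\le1,\qquad0\le z_l\le m+1\ \text{ on }Y.\tag{3}$$

The next proof counts the facets on the bottom of $Y$, in the direction where the normals $a_l$ are least spread. Lemma 3.1 forces these facets to be small, and hence numerous. On the other hand, each of them adds to the spread of the normals in that direction.

**Theorem 3.1** *Under Assumption 1, $\kappa\ge cs^{1/3}$ if $m=4$, and $\kappa\ge cs^{1/2}$ if $m\ge5$.*

*Proof* After a rotation, $\sum_la_la_l^T=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ with $\lambda_1\ge\dots\ge\lambda_m$. By (3), $\lambda_1\ge s/m^3$ and $\lambda_m\le s$. Put

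$$\Lambda=\max\{\lambda_m,\kappa\}\le s,\qquad h=\sqrt{\kappa/\Lambda}.$$

*Step 1: Every facet has diameter at most $D=4(m+1)h$.* For $y,y'$ in a facet, (3) gives $|a_l^T(y-y')|\le2(m+1)|k_l|$. Lemma 3.1 then yields $\lambda_m\|y-y'\|^2\le16(m+1)^2\kappa$. This proves the claim if $\Lambda=\lambda_m$. Otherwise $h=1$, and $\operatorname{diam}Y\le2m$ suffices.

*Step 2: The bottom facets.* Write $y=(u,w)\in\mathbb R^{m-1}\times\mathbb R$, and let

$$Z=\{(u,w)\mid\|u\|\le1/4,\ |w|\le m\},\qquad L_0=\{l\mid|a_{l,m}|>1/(4m)\}.$$

Then $|L_0|\le16m^2\Lambda$, and $1/2\le z_l\le3/2$ on $Z$ for $l\notin L_0$. For $\|u\|\le1/4$, let $y(u)$ be the point of $Y$ over $u$ with the least $w$. It depends continuously on $u$, belongs to $\partial Y\cap Z$, and lies only on facets with index in $L_0$.

Consider the convex function $B_1=-\sum_{l\notin L_0}\log z_l$ on $Z$. Let $y,y'\in Z$ lie in a common facet. For $l\notin L_0$ we have $|k_l|\le1/2$, so $\log\frac{1+k_l}{1-k_l}$ differs from $2k_l$ by at most $k_l^2$. Lemma 3.1 and the Cauchy–Schwarz inequality give

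$$|B_1(y')-B_1(y)|\le2\Bigl|\sum_{l\in L}k_l\Bigr|+2\sum_{l\in L_0}|k_l|+\sum_{l\in L}k_l^2\le6\kappa+4\sqrt{|L_0|\kappa}\le C\sqrt{\Lambda\kappa}.\tag{4}$$

*Step 3: Facets along a curve.* Fix $u'\in\mathbb R^{m-2}$ with $\|u'\|\le1/8$. Let $N$ be the number of facets meeting the curve $t\mapsto y(t,u')$, $|t|\le1/8$. We claim that

$$N\ge cs/\sqrt{\Lambda\kappa}.\tag{5}$$

The second derivative of $t\mapsto B_1(t,u',0)$ is

$$\sum_{l\notin L_0}\frac{a_{l,1}^2}{z_l^2}\ge\frac49\Bigl(\frac s{m^3}-16m^2\Lambda\Bigr).$$

Moreover, $|\partial_wB_1|\le2\sum_l|a_{l,m}|\le2\sqrt{s\Lambda}$ on $Z$. The values of $B_1$ on the curve therefore fill an interval of length at least

$$\frac1{288}\Bigl(\frac s{m^3}-16m^2\Lambda\Bigr)-4m\sqrt{s\Lambda}.$$

There is an $\varepsilon>0$, depending only on $m$, such that this length is at least $cs$ when $\Lambda\le\varepsilon s$. By (4), each facet accounts for a part of diameter at most $C\sqrt{\Lambda\kappa}$, and (5) follows.

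If $\Lambda>\varepsilon s$, Step 1 gives $N\ge1/(4D)=c\Lambda/\sqrt{\Lambda\kappa}$, which again implies (5).

*Step 4: Counting.* The ball $\|u'\|\le1/8$ contains at least $ch^{-(m-2)}$ points with mutual distances greater than $D$. No facet meets two of the corresponding curves. Hence

$$16m^2\Lambda\ge|L_0|\ge\frac{cs}{\sqrt{\Lambda\kappa}}\Bigl(\frac\Lambda\kappa\Bigr)^{(m-2)/2},$$

which rearranges to

$$\kappa^2\ge cs\,(\Lambda/\kappa)^{(m-5)/2}.$$

For $m\ge5$, the inequality $\Lambda\ge\kappa$ gives $\kappa^2\ge cs$. For $m=4$, the inequality $\Lambda\le s$ gives $\kappa^{3/2}\ge cs^{1/2}$. □

## 4 Lower Bound in Dimension Three

For $m=3$ the preceding argument gives only a constant, and we have to add up contributions from many scales. We do so by a length–area argument in the spirit of discrete extremal length [12].

We keep the normalization (3), so that $z_l(0)=1$ and $0\le z_l\le4$ on $Y$. For $l,j\in L$ and $t>0$ define

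$$\delta(l,j)=\max_Y\,\max\{z_l-2z_j,\ z_j-2z_l\},\qquad n_l(t)=|\{j\mid\delta(l,j)\le t\}|.$$

The function $\delta$ is symmetric, $\delta(l,l)=0$, and $0<\delta(l,j)\le4$ for $l\ne j$. In particular, $n_l(t)=1$ for small $t$.

**Lemma 4.1** *For $K\ge1$, $t>0$ and $j\in L$,*

$$\sum_{l:\ \delta(l,j)\le Kt}\frac1{n_l(t)}\le(16K+1)^4.$$

*Proof* Equip the four-dimensional space of affine functions with the norm $\|z\|_*=\max_Y|z|/(z_j+Kt)$. Each index $l$ in the sum satisfies $\|z_l\|_*\le2$, and $z_j+Kt\le2(z_l+Kt)$ on $Y$.

By the usual volume argument, the ball of radius $2$ is covered by at most $(16K+1)^4$ balls of radius $1/(4K)$. Partition the indices accordingly. If $l$ and $i$ are in the same class, then on $Y$

$$|z_l-z_i|\le\frac{z_j+Kt}{2K}\le z_l+t,$$

and the same holds with $l$ and $i$ exchanged. Thus $\delta(l,i)\le t$, so each class contributes at most $1$ to the sum. □

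For a facet $F$ write $\operatorname{osc}_Fz=\max_Fz-\min_Fz$. We introduce the dyadic scales $T=\{2^{-3},2^{-4},\dots\}$ and the energies

$$E_l(t)=t^{-2}\sum_{F:\ \max_Fz_l\le126t}(\operatorname{osc}_Fz_l)^2.$$

**Lemma 4.2** *We have $\sum_{l\in L}\sum_{t\in T}E_l(t)\le Cs\kappa$.*

*Proof* Summing a geometric series gives

$$\sum_{t\in T}E_l(t)\le C\sum_{F\ne F_l}\Bigl(\frac{\operatorname{osc}_Fz_l}{\max_Fz_l}\Bigr)^2.$$

Fix a facet $F$. By John's theorem, $F$ contains an ellipse, with center $p$ and semi-axis vectors $d_1,d_2$, whose dilation by $2$ about $p$ contains $F$. For $F_l\neq F$ it follows that

$$\Bigl(\frac{\operatorname{osc}_Fz_l}{\max_Fz_l}\Bigr)^2\le16\,\frac{(a_l^Td_1)^2+(a_l^Td_2)^2}{z_l(p)^2}.$$

Lemma 3.1, applied to the pairs $p\pm d_1$ and $p\pm d_2$, bounds the sum of these terms over $l$ by $128\kappa$. It remains to sum over the $s$ facets. □

The next lemma shows that energy is spent whenever two constraints separate at scale $t$.

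**Lemma 4.3** *Let $t\in T$, $t<\delta(l,j)\le2t$ and $n_l(2t)>16\kappa$. Then $E_l(t)E_j(t)\ge1/64$.*

*Proof* Write $\delta=\delta(l,j)\le1/4$ and $\pi=(z_l,z_j):\mathbb R^3\to\mathbb R^2$. We first show that $\pi(Y)\cap[0,2\delta]^2$ has area at least $\delta^2/8$.

This claim is symmetric in $l$ and $j$, so for its proof we may assume that $z_l-2z_j$ attains the value $\delta$. The convex set $\pi(Y)$ then contains a point $(2q+\delta,q)$ with $q\ge0$. It also contains $\pi(0)=(1,1)$, and a point $P=(0,\beta)\in\pi(F_l)$ with $0\le\beta\le\delta$.

The segments from $P$ to $(1,1)$ and to $(2q+\delta,q)$ meet the line $\{\delta\}\times\mathbb R$ at the heights

$$\beta+\delta(1-\beta)\qquad\text{and}\qquad\beta+\delta\,\frac{q-\beta}{2q+\delta}\le\beta+\frac\delta2.$$

Both heights lie in $[0,2\delta]$, and they differ by at least $\delta/4$. The triangle formed by these two points and $P$ proves the claim.

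Every fiber of $\pi$ that meets $Y$ also meets $\partial Y$. Hence $\pi(Y)\cap[0,2\delta]^2$ is covered by the images of the facets $F$ that contain a point $y$ with $z_l(y)\le4t$.

On such a facet $z_l<62t$. Indeed, suppose $z_l(y')\ge62t$ for some $y'\in F$. Then every $i$ with $\delta(l,i)\le2t$ has $z_i(y)\le10t$ and $z_i(y')\ge30t$, so $|k_i|\ge1/2$. Lemma 3.1 would give $n_l(2t)\le16\kappa$, contrary to the hypothesis.

It follows that also $z_j\le126t$ on $F$, so $F$ is counted in both $E_l(t)$ and $E_j(t)$. The area of $\pi(F)$ is at most $\operatorname{osc}_Fz_l\cdot\operatorname{osc}_Fz_j$. By the Cauchy–Schwarz inequality, $t^2/8\le t^2\sqrt{E_l(t)E_j(t)}$. □

**Theorem 4.1** *Under Assumption 1 with $m=3$, we have $\kappa\ge c\log s$.*

*Proof* Put $\tilde n_l(t)=\max\{n_l(t),16\kappa\}$, and let $t\in T$. If $n_l(2t)>16\kappa$, then $\log(1+x)\le\sqrt x$ and Lemma 4.3 give

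$$\begin{aligned}\log\frac{\tilde n_l(2t)}{\tilde n_l(t)}&\le\Bigl(\frac{n_l(2t)-n_l(t)}{n_l(t)}\Bigr)^{1/2}\le8\Bigl(\frac{E_l(t)}{n_l(t)}\sum_{j:\ \delta(l,j)\le2t}E_j(t)\Bigr)^{1/2}\\&\le4E_l(t)+\frac4{n_l(t)}\sum_{j:\ \delta(l,j)\le2t}E_j(t).\end{aligned}$$

If $n_l(2t)\le16\kappa$, the left-hand side vanishes and the final bound holds as well. Summing over $l$ and using Lemma 4.1 with $K=2$, we obtain

$$\sum_l\log\frac{\tilde n_l(2t)}{\tilde n_l(t)}\le C\sum_lE_l(t).$$

Now sum over $t\in T$. The left-hand side telescopes, and Lemma 4.2 yields

$$\sum_l\log n_l(1/4)-s\log(16\kappa)\le Cs\kappa.$$

Lemma 4.1 with $t=1/4$ and $K=16$ gives $\sum_l1/n_l(1/4)\le257^4$. By Jensen's inequality, $\sum_l\log n_l(1/4)\ge s\log(s/257^4)$. Thus

$$\log s\le C\kappa+\log(16\kappa)+4\log257,$$

and the assertion follows from $\kappa\ge1$. □

## 5 Polytopes with a Small Critical Shift

This section proves Theorem 2.1(ii). Since $\kappa(Y)\le s$, it suffices to treat $s$ larger than a constant depending on $m$. In both examples we bound the sum in (1) for points $y,y'$ of a common facet.

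**Example 5.1** (Approximate balls) Let $\mu$ be the uniform probability measure on the sphere $S^{m-1}$, and let $h=s^{-1/(m-1)}$. By [13, Theorem 2], for large $s$ the sphere has a partition into $s$ regions $R_l$ of measure $1/s$ and diameter at most $Ah$, where $A$ depends only on $m$. Choose $a_l\in R_l$ and put

$$Y_s=\{y\mid1-a_l^Ty\ge0,\ l=1,\dots,s\}.$$

**Proposition 5.1** *For large $s$, the polytope $Y_s$ satisfies Assumption 1. For $m=2,3,4$ it has $\kappa(Y_s)\le C\rho_m(s)$.*

*Proof* The set $Y_s$ contains the unit ball, and only the $l$th constraint is active at $a_l$. If $y\in Y_s$ and $y/\|y\|\in R_l$, then $1\ge a_l^Ty\ge\|y\|(1-A^2h^2/2)$. Hence $\|y\|\le1+A^2h^2$ on $Y_s$, and Assumption 1 holds. On $F_l$ we have $\|y-a_l\|^2=\|y\|^2-1\le3A^2h^2$, so facets have diameter at most $Ch$.

Let $y,y'$ lie in a common facet. Write $y=re$ with $\|e\|=1$ and $1\le r\le1+A^2h^2$, and $y'-y=\eta+\zeta e$ with $\eta\perp e$. Then $\|\eta\|\le Ch$ and $r+\zeta>0$. Comparing $\|y'\|^2=(r+\zeta)^2+\|\eta\|^2$ with $1$ shows that $|\zeta|\le Ch^2$.

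For $a\in S^{m-1}$ put $\theta(a)=\|a-e\|$ and $z(a)=1-a^Ty$. On the set $\Omega=\{\theta\ge2Ah\}$ we have

$$z(a)=1-r+r\theta(a)^2/2\ge\theta(a)^2/4.$$

Call $l$ *far* if $R_l\subset\Omega$. The other regions lie in $\{\theta\le3Ah\}$, which has measure at most $C/s$. So there are at most $C$ of them, and they contribute at most $C$ to (1).

Let $\phi(a)=a^T\eta/z(a)$ on $\Omega$. For a far index $l$ and $a\in R_l$, the $l$th term of (1) equals

$$\phi(a)+\frac{\zeta a_l^Te+(a_l-a)^T\eta}{z(a_l)}+a^T\eta\,\frac{z(a)-z(a_l)}{z(a)z(a_l)}.$$

Here $\theta(a_l)/\theta(a)\in[1/2,3/2]$, and both $|a^T\eta|$ and $|z(a)-z(a_l)|$ are at most $Ch\theta(a)$. The term is therefore at most $\phi(a)+Ch^2/\theta(a)^2$. We average this bound over $R_l$ and sum over the far indices.

By symmetry, $\int_\Omega\phi\,d\mu=0$. The part of $\Omega$ outside the far regions has measure at most $C/s$, and $|\phi|\le C$ on it. Consequently

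$$\Delta(y)\le C+Csh^2\int_\Omega\theta^{-2}\,d\mu.$$

Since $\mu\{\theta\le t\}\le Ct^{m-1}$, the integral is at most $C/h$ for $m=2$, at most $C\log s$ for $m=3$, and at most $C$ for $m=4$. In these cases $sh^2$ equals $h$, $1$ and $s^{1/3}$, respectively. □

For $m\ge4$ this estimate has order $s^{1-2/(m-1)}$, which exceeds $s^{1/2}$ when $m\ge6$. A different shape attains $s^{1/2}$ in every dimension.

**Example 5.2** (Approximate paraboloids) Let $N=\sqrt s\ge2m$ and $r_j=e^{-j/N}$. Let $b_1,b_2,\dots$ run periodically through the $2m-2$ signed coordinate vectors of $\mathbb R^{m-1}$. Define $P_s$ as the set of $(u,w)\in\mathbb R\times\mathbb R^{m-1}$ with $r_{s-1}^2\le u\le1$ and

$$z_j(u,w)=\phi_j(u)-b_j^Tw\ge0,\qquad\phi_j(u)=\frac12\Bigl(\frac u{r_j}+r_j\Bigr),\qquad j=1,\dots,s-2.$$

**Proposition 5.2** *The polytope $P_s$ satisfies Assumption 1 and has $\kappa(P_s)\le C\sqrt s$.*

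*Proof* Writing $u=e^{-2\xi/N}$ with $\xi\in[0,s-1]$, we have

$$\phi_j(u)=\sqrt u\,\cosh\frac{j-\xi}N.$$

Only the $j$th constraint is active at $(r_j^2,r_jb_j)$. At each of $(1,0)$ and $(r_{s-1}^2,0)$, only one bound on $u$ is active. Hence the $s$ inequalities define distinct facets, and the interior is nonempty.

Every signed coordinate vector occurs as some $b_j$ with $1\le j\le s-2$ and $|j-\xi|\le2m$. So on $P_s$

$$\|w\|_\infty\le\sqrt u\,\cosh(2m/N)\le\sqrt u\,\cosh1.\tag{6}$$

In particular, $P_s$ is bounded. On the facet $\{z_j=0\}$, the first inequality in (6) forces $|j-\xi|\le2m$. On the other two facets $\xi$ is constant.

Let $y=(u,w)$ and $y'=(u',w')$ lie in a common facet. By the above, $|u'/u-1|\le C/N$. Together with (6) this gives

$$z_j(y)-z_j(y')\le\frac CN\,\phi_j(u)+C\sqrt u.$$

If $|j-\xi|\ge2N$, then $z_j(y)\ge\phi_j(u)/2$, because $\cosh2\ge2\cosh1$. For such $j$, the term in (1) is at most

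$$\frac CN+\frac C{\cosh((j-\xi)/N)}.$$

These terms add up to at most $Cs/N+CN$. At most $4N+3$ terms remain, each at most $1$. Hence $\Delta(y)\le C\sqrt s$. □

This completes the proof of Theorem 2.1.

## 6 Shifts That Are Valid for All Regularization Parameters

The shift in [3] is valid for every $\tau>0$. We now show that this stronger guarantee requires a factor linear in $s$ for every polytope, and we find the best constant. With $\mu$ as in Example 5.1 and any unit vector $e$, let

$$G_m(r)=(1-r)\int_{S^{m-1}}\frac{e^Ta}{1-re^Ta}\,d\mu(a),\qquad\chi_m=\sup_{0\le r<1}G_m(r).$$

Expanding the integrand gives

$$G_m(r)=(1-r)\sum_{n\ge1}\mu_{2n}r^{2n-1},\qquad\mu_{2n}=\int(e^Ta)^{2n}d\mu=\prod_{i=0}^{n-1}\frac{1+2i}{m+2i}.$$

In particular, $\frac1{4m}\le\chi_m\le\frac1{4m}+\frac3{2m^2}$.

A function $R$ on $[-1,1]$ is *positive definite* on $S^{m-1}$ if all matrices $(R(\xi_l^T\xi_j))_{l,j}$ with $\xi_l\in S^{m-1}$ are positive semidefinite. By the Schur product theorem, every power $t^n$ has this property.

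**Lemma 6.1** *The supremum $\chi_m$ is attained at some $r\in(0,1)$ for which, with $q(t)=t^2/(1-rt)$, the function $R(t)=2t-(1-t)q'(t)$ is positive definite on $S^{m-1}$. Moreover, $\chi_2=3-2\sqrt2$.*

*Proof* We have

$$R(t)=\sum_{n\ge2}r^{n-2}\bigl(n-(n+1)r\bigr)t^n,$$

and all coefficients are nonnegative if $r\le2/3$. For $m\ge3$ it therefore suffices to show that $G_m'<0$ on $[2/3,1)$.

For $m=3$, differentiating $G_3(r)=(1-r)(\operatorname{artanh}r-r)/r^2$ gives

$$(1+r)G_3'(r)=1-(2+r-r^2)\Bigl(\frac13+\frac{r^2}5+\frac{r^4}7+\frac{r^6}9+\cdots\Bigr).$$

On $[2/3,3/4]$ the two factors are at least $35/16$ and $0.46$. On $[3/4,1)$ they are at least $2$ and $0.51$. In both cases their product exceeds $1$.

In general, $G_m'(r)=\sum_n\mu_{2n}r^{2n-2}(2n(1-r)-1)$. The last factor increases with $n$ and is eventually positive. For $m>3$, the ratio of $\mu_{2n}$ to its value for $m=3$ decreases with $n$. Hence $G_m'(r)$ is at most a positive multiple of $G_3'(r)$, as required.

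For $m=2$, the substitution $r=2x/(1+x^2)$ turns $G_2(r)=(1-r)((1-r^2)^{-1/2}-1)/r$ into $x(1-x)/(1+x)$. Its maximum $3-2\sqrt2$ corresponds to $r=1/\sqrt2$. The only negative coefficient of $R$ is then that of $t^2$, which exceeds $-1/8$. The coefficient of $t^4$ exceeds $1/6$. For $t=\cos\theta$ we have $t^4/6-t^2/8=(\cos2\theta+\cos4\theta)/48$, which is positive definite on the circle. □

Sidelnikov's inequality [14] states that $s^{-2}\sum_{l,j}(\xi_l^T\xi_j)^n\ge\int(e^Ta)^nd\mu$ for any unit vectors $\xi_1,\dots,\xi_s$ and any integer $n\ge 1$. We need a version for nonsymmetric matrices. Related nonsymmetric bounds for single powers, sharp up to constants, appear in [15]. The normalization in the following proof is reminiscent of Forster's [16].

**Lemma 6.2** *Let $q$ be as in Lemma 6.1. Suppose $a_l,p_l\in\mathbb R^m$ satisfy $a_l^Tp_l=1$ and $a_l^Tp_j\le1$ for all $l,j\in L$. Then*

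$$s^{-2}\sum_{l,j}q(a_l^Tp_j)\ge\int q(e^Ta)\,d\mu(a).$$

*Proof* The function $q$ is convex on $(-\infty,1]$. So we may replace $a_l^Tp_j$ by $u_{lj}=(a_l^Tp_j+a_j^Tp_l)/2$. There is a representation

$$u_{lj}=\alpha_l^T\alpha_j-\beta_l^T\beta_j,\qquad\alpha_l,\beta_l\in\mathbb R^m,$$

for instance with $\alpha_l=(a_l+p_l)/2$ and $\beta_l=(a_l-p_l)/2$. In every such representation $\|\alpha_l\|^2=1+\|\beta_l\|^2$. By compactness we can choose one that minimizes $\sum_l\|\alpha_l\|$. Put $\xi_l=\alpha_l/\|\alpha_l\|$ and $t_{lj}=\xi_l^T\xi_j$.

For any $m\times m$ matrix $W$, the flow $\dot\alpha_l=W\beta_l$, $\dot\beta_l=W^T\alpha_l$ preserves the representation. Minimality gives $\sum_l\xi_l^TW\beta_l=0$ for all $W$, that is, $\sum_l\xi_l\beta_l^T=0$. Taking the squared Frobenius norm yields

$$\sum_{l,j}t_{lj}\,\beta_l^T\beta_j=0.\tag{7}$$

With $t=t_{lj}$, convexity gives

$$\begin{aligned}q(u_{lj})-q(t)&\ge q'(t)(u_{lj}-t)\\&=tq'(t)\bigl(\|\alpha_l\|\|\alpha_j\|-1-\beta_l^T\beta_j\bigr)+(R(t)-2t)\,\beta_l^T\beta_j.\end{aligned}$$

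The first term is nonnegative, because $tq'(t)\ge0$ and $\|\alpha_l\|\|\alpha_j\|\ge1+\|\beta_l\|\|\beta_j\|$. The second term has a nonnegative sum over $l,j$, by (7) and Lemma 6.1. Thus $\sum q(u_{lj})\ge\sum q(t_{lj})$. Since $q$ has nonnegative Taylor coefficients, Sidelnikov's inequality finishes the proof. □

**Theorem 6.1** *Every polytope satisfying Assumption 1 has $\bar\kappa(Y)\ge\chi_ms$. For each fixed $m\ge2$, the polytopes of Example 5.1 satisfy $\bar\kappa(Y_s)/s\to\chi_m$ as $s\to\infty$.*

*Proof* Place the origin at the minimizer of $B$ and scale so that $z_l(y)=1-a_l^Ty$. Then $\sum_la_l=0$. Choose $p_j\in F_j$, and take $r$ and $q$ from Lemma 6.1. Since $t/(1-rt)=t+rq(t)$, the pair $(rp_j,p_j)$ in (1) gives

$$\Delta(rp_j)\ge(1-r)\sum_l\frac{a_l^Tp_j}{1-ra_l^Tp_j}=r(1-r)\sum_lq(a_l^Tp_j).$$

Averaging over $j$ and applying Lemma 6.2, we obtain $\bar\kappa(Y)\ge sG_m(r)=\chi_ms$.

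For the second claim, fix any $r\in(0,1)$. On $Y_s$ we have $z_l(ry)\ge rz_l(y)$. Hence $s-\Delta(y)\ge r(s-\Delta(ry))$, and so

$$\Delta(y)\le(1-r)s+\Delta(ry).$$

As $s\to\infty$, the polytopes $Y_s$ tend to the unit ball. On compact subsets of the open ball, $\nabla B(y)/s$ converges uniformly to $\int a/(1-a^Ty)\,d\mu(a)$. This vector is a nonnegative multiple of $y$ with norm $G_m(\|y\|)/(1-\|y\|)$. Therefore $\Delta(y)/s\to G_m(\|y\|)\le\chi_m$ uniformly on such subsets.

It follows that $\limsup_s\bar\kappa(Y_s)/s\le1-r+\chi_m$. Letting $r\to1$ completes the proof. □

## 7 Concluding Remarks and Open Questions

For three-dimensional designs the two guarantees differ markedly. If feasibility is required for all $\tau$, no design allows the factor $s$ of [3] to be reduced below $\chi_3s\approx0.104\,s$. If it is required only for small $\tau$, suitable round designs allow a factor $O(\log s)$, and no design allows a smaller order.

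Proposition 2.1(ii) holds for every sufficiently small $\tau$. Hence the lower bounds also apply to a-priori shifts $\varepsilon(\tau)$ that are not proportional to $\tau^2$. Any such shift that guarantees feasibility in the problems (H) for small $\tau$ must satisfy $\liminf_{\tau\to0}\varepsilon(\tau)/\tau^2\ge\kappa(Y)$.

We have not estimated the threshold $\tau_0$ in Proposition 2.1(i). It may be very small for Example 5.2, whose facets have exponentially different sizes. It would be useful to know the best trade-off between $\sigma$ and $\tau_0$. We also leave open the leading constant in front of $\log s$ for $m=3$, and the dependence of the constants in Theorem 2.1 on $m$.
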